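# On the dimension at which eventual non-negativity and positivity become hard for weighted sums of matrix powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given rational weights $w_i$ and rational $k\times k$ matrices $A_i$, is $\sum_{i=1}^m w_iA_i^n$ entrywise non-negative (resp. positive) for all large $n$? Both questions can be answered in polynomial time for one matrix. For two matrices of unrestricted size, Akshay, Chakraborty and Pal showed them to be equivalent to ultimate positivity of linear recurrences. We ask how large the matrices must be for this difficulty to appear, and whether the answer depends on the weights.

For every fixed dimension and weight vector, we show that each problem is either in polynomial time or *Lagrange-hard*, and we determine which. Lagrange-hard means that a decision procedure would compute the Lagrange constants that obstruct ultimate positivity at order six. The weights do matter. For $4\times4$ matrices and rational $0<p<1$, eventual non-negativity of $pA^n+(1-p)B^n$ is in polynomial time if $1/3<p<2/3$, and is Lagrange-hard otherwise. Eventual positivity of the same sum is in polynomial time for every $p$. When the number of matrices is part of the input, both problems are in PSPACE up to dimension three, and are hard for the universal theory of the reals from dimension two.

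## 1 Introduction

Many questions about the long-run behaviour of a linear system concern the signs of entries of matrix powers. When a system aggregates several linear components, the relevant sequence is
$$S(n)=\sum_{i=1}^m w_iA_i^n,\qquad w_i\in\mathbb Q\setminus\{0\},\quad A_i\in\mathbb Q^{k\times k}.$$
Akshay, Chakraborty and Pal [1] introduced the problems of deciding whether $S(n)\ge0$, or $S(n)>0$, holds entrywise for all large $n$. We call these problems $\mathsf{ENN}$ and $\mathsf{EP}$.

The effect of the number of matrices is now understood. For $m=1$ both problems are in PTIME [3,7]. For $m\ge2$ they are equivalent to the corresponding problems for linear recurrence sequences (LRS) [1], whose decidability is open from order six. Ouaknine and Worrell [8] explained this barrier: an algorithm for order six would compute the Lagrange constants of certain transcendental numbers. We call a problem with this consequence *Lagrange-hard* (Definition 2). This is a number-theoretic obstruction, not a lower bound in the sense of complexity theory.

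The reduction in [1] turns an LRS of order six into two $7\times7$ matrices with weights $(1,1)$. It leaves smaller systems unexplained. Results on low-order LRS do not settle them, since an entry of a sum of two $3\times3$ powers can already have order six. This leads to our question. ***For given weights, what is the least dimension in which eventual non-negativity, or eventual positivity, becomes hard?***

Order the weights so that $w_1\ge\dots\ge w_m$. Write $\mathsf{ENN}(k,\mathbf w)$ and $\mathsf{EP}(k,\mathbf w)$ for the problems in which $k$ and $\mathbf w=(w_1,\dots,w_m)$ are fixed and the rational matrices are the input.

**Theorem 1.** *Each of $\mathsf{ENN}(k,\mathbf w)$ and $\mathsf{EP}(k,\mathbf w)$ is in PTIME if $k$ is smaller than the corresponding entry of the table below, and is Lagrange-hard otherwise.*

| Weights | $\mathsf{ENN}$ | $\mathsf{EP}$ |
|---|:-:|:-:|
| $m=1$, or $w_1<0$ | $\infty$ | $\infty$ |
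| $m=2$ and $0<w_1<2\lvert w_2\rvert$ | 5 | 5 |
| $m=2$ and $w_1\ge2\lvert w_2\rvert$ | 4 | 5 |
| $m\ge3$ and $w_1>0$ | 4 | 4 |

In more detail, our contributions are as follows.

1. For two $4\times4$ matrices, we locate a threshold at weight ratio two. When $w_1\ge2|w_2|$, $\mathsf{ENN}$ is Lagrange-hard (Theorem 2). For all other weights, the sixteen sign conditions together exclude every difficult entry, which gives a polynomial-time algorithm (Theorem 7).
2. In all the other hard cases, we embed the whole ultimate non-negativity problem for LRS of order six (Theorem 3).
3. We show that $\mathsf{EP}$ is decidable in every dimension if all but one of the matrices are *rotational*, meaning that no non-zero eigenvalue has a real power (Theorem 6). The matrices need not be diagonalizable. On the same class, $\mathsf{ENN}$ is Lagrange-hard.
4. When $m$ and the weights are part of the input, both problems are in PSPACE for $k\le3$ (Theorem 5). They are hard for the universal theory of the reals for every fixed $k\ge2$, even with unit weights (Theorem 4).

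### 1.1 An application: two hidden modes

One motivation in [1] is a system that picks a mode at random, unobserved, and then keeps it. With modes $A,B$ chosen with probabilities $p,1-p$, the expected state at time $n$ is $\mathbf u_0(pA^n+(1-p)B^n)$. This state is eventually non-negative for every initial row vector $\mathbf u_0\ge0$ exactly when the sum is eventually non-negative.

By Theorem 1, this property can be checked in polynomial time for systems with at most three variables, and is Lagrange-hard for five or more. With four variables it can be checked in polynomial time if each mode has probability above $1/3$. It becomes Lagrange-hard as soon as one mode is at least twice as likely as the other.

### 1.2 Other related work

D'Costa, Ouaknine and Worrell [4] proved eventual non-negativity of a single matrix decidable, and D'Costa [3] placed it in PTIME. Their arguments use the fact that $\{n:A^n\ge0\}$ is closed under addition, which fails for sums. We share their idea that a sign condition on a whole matrix can be easier than one on a single entry.

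Sums of powers of diagonalizable matrices are shown decidable in [1], using the algorithm of Ouaknine and Worrell for simple LRS [9]. Our algorithms also call that algorithm, and Lemma 4 is a small extension of it.

Our lower bounds start from the hard sequences of [8] and the polynomial encoding of [9]. The device of hiding unwanted entries under a faster-growing matrix comes from [1]. Our contribution on this side is to fit these sequences into the smallest dimensions not covered by our algorithms.

Two recent preprints [11,12] announce decidability of positivity for simple LRS, and [12] also announces decidability of the Skolem problem. We do not use them. To our knowledge, ultimate positivity at order six and the computation of the Lagrange constants remain open.

## 2 Preliminaries

We write $A[i,j]$ for an entry of $A$, and $A[X,Y]$ for the submatrix with row set $X$ and column set $Y$. The *support* of a vector is the set of its non-zero coordinates. A matrix is *simple* if its eigenvalues are distinct.

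A real LRS has a unique closed form $u_n=\sum_\lambda p_\lambda(n)\lambda^n$, with distinct non-zero *roots* $\lambda$ and non-zero polynomials $p_\lambda$. The *multiplicity* of $\lambda$ is $\deg p_\lambda+1$, and the *order* of $u$ is the sum of the multiplicities. A root is *simple* if its multiplicity is one, and $u$ is *simple* if all its roots are.

Roots of maximum modulus are *dominant*, and their terms form the *dominant part* of $u$. The LRS is *non-degenerate* if no quotient of two distinct roots is a root of unity. We call it *regular* if, in addition, it has no negative real root. It is *ultimately non-negative* (resp. *positive*) if $u_n\ge0$ (resp. $u_n>0$) for all large $n$.

We rely on two known results.

**Fact 1** ([6,10]; see [5, Chapter 2]). *Let $u$ be a non-zero, non-degenerate rational LRS whose dominant roots have modulus $\rho$. If $0<\tau<\rho$, then $|u_n|>\tau^n$ for all large $n$.*

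**Fact 2** ([9, Theorem 4.3]). *Ultimate non-negativity of simple rational LRS is in PSPACE, and is in PTIME for bounded order.*

The next lemma is classical (compare [2]). We include the proof because we need the statement about multiplicities.

**Lemma 1.** *Let $u$ be a non-zero, ultimately non-negative real LRS whose dominant roots have modulus $\rho$. Then $\rho$ is a root, no dominant root has larger multiplicity than $\rho$, and the leading coefficient of $p_\rho$ is positive.*

*Proof.* Let $d$ be the largest degree of $p_\lambda$ among dominant roots. For $|\lambda|=\rho$, let $c_\lambda$ be the coefficient of $n^d$ in $p_\lambda$, taken to be zero if $\lambda$ is not a root. Then
$$v_n:=\frac{u_n}{n^d\rho^n}=\sum_{|\lambda|=\rho}c_\lambda(\lambda/\rho)^n+o(1),\qquad c_\lambda=\lim_{N\to\infty}\frac1N\sum_{n=1}^Nv_n(\lambda/\rho)^{-n}.$$
Since $v_n\ge0$ for large $n$, we get $|c_\lambda|\le c_\rho$. Some $c_\lambda$ is non-zero, so $c_\rho>0$. ∎

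Let $L=L(k)$ be twice the least common multiple of all $q$ with $\varphi(q)\le k^2$, where $\varphi$ is Euler's function. Then $L\ge k$ and $4\mid L$. A quotient of two algebraic numbers of degree at most $k$ has degree at most $k^2$. If it is a root of unity, its order therefore divides $L/2$. Applying this to $\lambda/\bar\lambda$ gives, for every non-zero $\lambda$ of degree at most $k$,
$$\lambda^q\in\mathbb R\text{ for some }q\ge1\quad\Longrightarrow\quad\lambda^L>0.\tag{1}$$

**Definition 1.** The *tracks* of $S$ are the sequences $n\mapsto S(Ln+r)[i,j]$, for $1\le i,j\le k$ and $L\le r<2L$. A regular LRS is *tame* if all its non-real dominant roots are simple, and is *wild* otherwise.

By the choice of $L$, each track is a regular rational LRS of order at most $mk$. If a track has a root $\mu$ of multiplicity $\ell$, then some $A_i^L$ has a Jordan block for $\mu$ of size at least $\ell$. For fixed $k$, all tracks can be computed in polynomial time. The sum $S$ is eventually non-negative (resp. positive) iff all its tracks are ultimately non-negative (resp. positive).

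Finally, let $z=e^{\mathrm i\theta}\in\mathbb Q(\mathrm i)$, with $\theta$ real, and suppose that $z$ is not a root of unity. The *Lagrange constant* of $\xi=\theta/2\pi$ is
$$\Lambda(\xi)=\liminf_{n\to\infty}n\|n\xi\|,$$
where $\|\cdot\|$ is the distance to the nearest integer. Dirichlet's approximation theorem gives $\Lambda(\xi)\le1$.

**Definition 2.** A decision problem is *Lagrange-hard* if an algorithm with an oracle for it can approximate $\Lambda(\xi)$ to any requested precision, given any such $z$.

The following lemma restates the argument of [8, Section 5].

**Lemma 2.** *It is Lagrange-hard to decide, given $z$ as above and a rational $\gamma>0$, whether*
$$n(1-\cos n\theta)\ge\gamma|\sin n\theta|\quad\text{for all large }n.\tag{2}$$

*Proof.* The inequality is equivalent to $n\tan(\pi\|n\xi\|)\ge\gamma$. The lower limit of the left side is $\pi\Lambda(\xi)$. Indeed, $\tan t\ge t$ on $[0,\pi/2)$, and $\|n\xi\|\to0$ along any sequence realizing $\Lambda(\xi)$. Thus a positive answer gives $\gamma\le\pi\Lambda(\xi)$, and a negative answer gives $\gamma\ge\pi\Lambda(\xi)$. Bisection on $\gamma\in[0,4]$ approximates $\pi\Lambda(\xi)$. ∎

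## 3 Hardness in small dimensions

We give three reductions. The first needs a condition on the ratio of the weights. The second replaces that condition by one extra dimension or one extra matrix. The third lets the number of matrices grow.

### 3.1 Two $4\times4$ matrices

**Theorem 2.** *If $w_1\ge2|w_2|$, then $\mathsf{ENN}(4,(w_1,w_2))$ is Lagrange-hard.*

*Proof.* Write $b=w_1$ and $a=w_2$. Given $z=c+\mathrm is$ and $\gamma$, put
$$R=\begin{bmatrix}c&-s\\s&c\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J=\begin{bmatrix}1&1\\1&1\end{bmatrix},$$
$$A=\begin{bmatrix}R&(\gamma sZ-R)/a\\0&R\end{bmatrix},\qquad B=\begin{bmatrix}J/2&J/b\\0&J/2\end{bmatrix}.$$
Since $ZR=R^{-1}Z$, we have
$$\sum_{j=0}^{n-1}R^jZR^{n-1-j}=\sum_{j=0}^{n-1}R^{2j-n+1}Z=\frac{\sin n\theta}{s}Z.$$
Also, $J/2$ is idempotent. Hence, for $n\ge1$,
$$aA^n+bB^n=\begin{bmatrix}aR^n+\frac b2J&\;n(J-R^n)+\gamma\sin(n\theta)Z\\0&aR^n+\frac b2J\end{bmatrix}.$$
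The diagonal blocks are non-negative, because $b/2\ge|a|$. The upper right block is
$$\begin{bmatrix}n(1-\cos n\theta)+\gamma\sin n\theta&n(1+\sin n\theta)\\n(1-\sin n\theta)&n(1-\cos n\theta)-\gamma\sin n\theta\end{bmatrix}.$$
The sum is therefore eventually non-negative iff (2) holds. Lemma 2 completes the proof. ∎

The zero block and the condition $b\ge2|a|$ may look like artefacts of this construction. Section 5 shows that both are forced.

### 3.2 One more dimension, or one more matrix

**Theorem 3.** *Let $w_1>0$. Suppose that either $k\ge5$ and $m\ge2$, or $k=4$ and $m\ge3$. Then ultimate non-negativity of rational LRS of order at most six is Turing reducible to each of $\mathsf{ENN}(k,\mathbf w)$ and $\mathsf{EP}(k,\mathbf w)$. In particular, both are Lagrange-hard.*

The idea is to spend one eigenvalue of $A_1$ on hiding every row but the first, and one eigenvalue of $A_2$ on hiding all of that row but its first entry. The remaining eigenvalues are free to build the entry $(1,1)$.

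Call $\langle T^n[1,1]\rangle_{n\ge0}$ the *corner sequence* of $T$. Suppose a rational sequence has $t_0=1$ and satisfies a rational recurrence whose characteristic polynomial has degree $d$, with zero roots allowed. Then it is the corner sequence of a rational $d\times d$ matrix. To see this, write $t_n=\mathbf x^{\mathsf T}C^n\mathbf y$ using a companion matrix $C$, and change to a basis consisting of $\mathbf y$ followed by a basis of $\ker\mathbf x^{\mathsf T}$. Padding with zeros gives any larger size.

**Lemma 3.** *Let $T\in\mathbb Q^{(k-1)\times(k-1)}$ and $\tau\in\mathbb Q$. Let $\mathbf u,\mathbf v\in\mathbb Q^k$ satisfy $\mathbf v^{\mathsf T}\mathbf u=1$ and $u_1v_1=0$. One can construct $A\in\mathbb Q^{k\times k}$ with the same corner sequence as $T$, such that*
$$A^n=\tau^n\mathbf u\mathbf v^{\mathsf T}+o(\nu^n)$$
*for every $\nu$ exceeding the spectral radius of $T$.*

*Proof.* The matrix $\Pi=I-\mathbf u\mathbf v^{\mathsf T}$ projects onto $H=\ker\mathbf v^{\mathsf T}$. The vector $\mathbf f=\Pi\mathbf e_1$ has first coordinate $1$. Take a basis of $H$ consisting of $\mathbf f$ followed by a basis of $\{\mathbf h\in H:h_1=0\}$. In this basis, the coefficient of $\mathbf f$ in any $\mathbf h\in H$ is $h_1$.

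Let $T'$ be the operator on $H$ with matrix $T$ in this basis, and set $A=\tau\mathbf u\mathbf v^{\mathsf T}+T'\Pi$. Then $A^n=\tau^n\mathbf u\mathbf v^{\mathsf T}+(T')^n\Pi$. Its $(1,1)$ entry is $((T')^n\mathbf f)_1=T^n[1,1]$. ∎

**Proposition 1.** *Let $k,m\ge2$ and $w_1>0$. Let $T_1,T_2$ be rational square matrices of size $k-1$, and let $T_3,\dots,T_m$ be rational square matrices of size $k$. One can construct rational $k\times k$ matrices $A_i$ such that $S(n)[1,1]=\sum_iw_iT_i^n[1,1]$ and every other entry of $S(n)$ is ultimately positive.*

*Proof.* Choose an integer $\tau$ exceeding the spectral radii of all the $T_i$. Obtain $A_1$ from Lemma 3 using $T_1$, the number $2\tau$, and
$$\mathbf u=(0,1,\dots,1)^{\mathsf T},\qquad\mathbf v=\tfrac1{k-1}(1,\dots,1)^{\mathsf T}.$$
Obtain $A_2$ using $T_2$, the number $\tau$, and
$$\mathbf u=(\operatorname{sgn}w_2,1,0,\dots,0)^{\mathsf T},\qquad\mathbf v=(0,1,\dots,1)^{\mathsf T}.$$
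Put $A_i=T_i$ for $i\ge3$. The corner entry is as required. For $i\ge2$ we have $S(n)[i,j]\sim w_1(2\tau)^n/(k-1)$. For $j\ge2$ we have $S(n)[1,j]\sim|w_2|\tau^n$. ∎

*Proof of Theorem 3.* Splitting the given LRS into residue classes modulo $L(6)$, we may assume it is regular. Tame sequences can be handled without an oracle, by Lemma 4 below. So suppose it is wild, with a repeated non-real dominant root $\mu$.

By Lemma 1, we can reject unless $\rho=|\mu|$ is also a repeated root. In that case the roots are exactly $\rho,\mu,\bar\mu$, each of multiplicity two. The cubic $g(x)=(x-\rho)(x-\mu)(x-\bar\mu)$ has rational coefficients, so $\rho^3=-g(0)$ is rational. If $\rho$ were irrational, $x^3-\rho^3$ would be irreducible and hence equal to $g$, contradicting non-degeneracy. Thus $\rho$ is rational, and dividing by $\rho^n$ leaves a sequence
$$v_n=\alpha n+\beta+y_n.$$
Here $\alpha,\beta\in\mathbb Q$, and $y$ is a rational LRS of order four with no real root.

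Let $j=2$ if $k\ge5$, and $j=3$ if $k=4$. By Lemma 1 applied to $\pm y$, the sequence $y$ takes both signs. We can therefore find $s$ with $w_jy_s>0$. Put $\kappa=w_j/y_s>0$, and choose matrices as follows.

- $T_j$ has corner sequence $y_{n+s}/y_s$. Size four suffices.
- $T_1$ has corner sequence $t_0=1$ and $t_n=\kappa(\alpha(n+s)+\beta)/w_1$ for $n\ge1$. This satisfies the recurrence with polynomial $x(x-1)^2$, so size three suffices.
- All other $T_i$ are zero.

After padding, Proposition 1 applies and gives $S(n)[1,1]=\kappa v_{n+s}$ for $n\ge1$. By Fact 1, $v$ has finitely many zeros. Hence $v$ is ultimately non-negative iff $S$ is eventually non-negative, iff $S$ is eventually positive.

Finally, (2) says that the two rational LRS $n(1-\cos n\theta)\pm\gamma\sin n\theta$, of order six, are ultimately non-negative. Lagrange-hardness follows from Lemma 2. ∎

### 3.3 Many $2\times2$ matrices

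**Theorem 4.** *Fix $k\ge2$, and let $m$ be part of the input. Then $\mathsf{ENN}$ and $\mathsf{EP}$ are hard for the universal theory of the reals under polynomial-time reductions, even if all weights are $1$. For $k=2$ the matrices can be taken simple.*

*Proof.* By [9, Theorem 5.1] and an affine substitution, it is hard for this theory to decide whether a rational polynomial $h$ of degree at most four is non-negative on $[-1,1]^d$. Scale $h$ so that the absolute values of its coefficients sum to at most $1$, and put $g=1-h$. Then $g\ge0$ on the cube.

As in [9, Proposition 5.2], compute in polynomial time multiplicatively independent numbers $e^{\mathrm i\theta_0},\dots,e^{\mathrm i\theta_d}\in\mathbb Q(\mathrm i)$ of modulus one. Define
$$u_n=1-\sin(n\theta_0)\,g(\cos n\theta_1,\dots,\cos n\theta_d).$$
If $h\ge0$ on the cube, then $0\le g\le1$ there. Since $|\sin n\theta_0|<1$, we get $u_n>0$ for all $n$. Otherwise $g>1$ somewhere on the cube, and Kronecker's density theorem gives $u_n<0$ infinitely often.

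The product-to-sum formulas express $u_n$ as $1+\sum_t\beta_t\sin n\phi_t$, with $O(d^4)$ terms and non-zero rational $\beta_t$. Each $\phi_t$ is $\theta_0$ plus a sum of at most four angles $\pm\theta_j$ with $j\ge1$. Thus $\cos\phi_t$ and $\sin\phi_t$ are rational, and $\sin\phi_t\ne0$. Take the simple matrices
$$\begin{bmatrix}\cos\phi_t&\beta_t\sin\phi_t\\-\beta_t^{-1}\sin\phi_t&\cos\phi_t\end{bmatrix}\ \text{(one for each $t$)},\qquad\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad\begin{bmatrix}2&0\\2&0\end{bmatrix},\quad\begin{bmatrix}0&0\\0&2\end{bmatrix}.$$
In the sum of their $n$th powers, entry $(1,2)$ is $u_n$ and the other entries are $2^n+O(1)$. This proves the theorem for $k=2$.

For $k\ge3$, pad these matrices with zeros. For each $i\ge3$, add the matrix $2\mathbf e_i\mathbf 1^{\mathsf T}$ and its transpose, where $\mathbf 1$ is the all-ones vector. These make the new entries positive and leave entry $(1,2)$ unchanged. ∎

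*Remark.* Theorem 4(1) in the arXiv version of [1] states a PTIME bound for simple matrices with $k$ fixed. The LRS in its proof has order growing with $m$. Theorem 4 above shows that $m$ must be bounded as well, unless $\mathsf P=\mathsf{NP}$.

## 4 Upper bounds in dimension at most three

**Theorem 5.** *For $k\le3$, $\mathsf{ENN}$ and $\mathsf{EP}$ are in PSPACE, with $m$ and the weights part of the input. They are in PTIME if $m$ is bounded.*

The proof, like all our upper bounds, rests on the following lemma.

**Lemma 4.** *Given a regular rational LRS, one can test whether it is tame and, if so, decide its ultimate non-negativity and ultimate positivity. This takes polynomial space, and polynomial time for bounded order.*

*Proof.* The zero sequence is immediate. For any other sequence $u$, standard algebraic-number algorithms compute the roots and their multiplicities, and compare their moduli. This tests tameness. Suppose $u$ is tame, with dominant modulus $\rho$.

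If some dominant root is repeated, it must be $\rho$, and all other dominant roots are simple. Then $u_n\sim cn^d\rho^n$ with $d\ge1$ and $c\ne0$. The sign of the algebraic number $c$ answers both questions.

Otherwise, put $s_n=\sum_\lambda p_\lambda(0)\lambda^n$. This is a simple rational LRS, computable in polynomial time. Indeed, if $u_n=\mathbf x^{\mathsf T}C^n\mathbf y$ with $C$ a companion matrix, then $s_n=\mathbf x^{\mathsf T}C_{\mathrm s}^n\mathbf y$, where the rational matrix $C_{\mathrm s}$ is the semisimple part of $C$.

The sequences $u$ and $s$ have the same dominant part, so $u_n-s_n=o(\tau^n)$ for some $0<\tau<\rho$. By Fact 1, $|s_n|>\tau^n$ for large $n$. Hence $u_n$ and $s_n$ are ultimately non-zero and of the same sign. Both questions reduce to ultimate non-negativity of $s$, and Fact 2 applies. ∎

This suggests the following procedure.

> **Algorithm 1** (for $\mathsf{ENN}$, resp. $\mathsf{EP}$)
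> 1. Compute the tracks of $S$.
> 2. Reject if some track is wild.
> 3. Accept iff every track is ultimately non-negative (resp. positive), using Lemma 4.

Algorithm 1 never accepts a negative instance. It is therefore correct on any class whose *positive* instances have only tame tracks. For fixed $k$ it uses polynomial space, and for fixed $k$ and bounded $m$ it runs in polynomial time.

*Proof of Theorem 5.* A repeated non-real eigenvalue and its conjugate need four dimensions. So for $k\le3$, every non-real eigenvalue of every $A_i^L$ is simple. All tracks are tame, and Algorithm 1 is correct. ∎

## 5 Decision procedures beyond dimension three

From dimension four onwards, wild tracks do occur. We now identify classes in which they occur only in negative instances, so that Algorithm 1 remains correct.

### 5.1 Sums with rotational matrices

**Definition 3.** A matrix is *rotational* if $\lambda^q\notin\mathbb R$ for every non-zero eigenvalue $\lambda$ and every integer $q\ge1$.

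**Theorem 6.** *Suppose that all but at most one of the rational matrices $A_i$ are rotational. If $S$ is eventually positive, then all its tracks are tame. Consequently, $\mathsf{EP}$ is decidable for such instances, with no bound on $k$ or $m$.*

Write $S(n)=bB^n+W(n)$, where $W(n)$ is a weighted sum of powers of rotational matrices, and put $Q=B^L$. Every positive root of a track is an eigenvalue of $Q$.

Suppose that $Q$ has a positive eigenvalue, and let $\sigma$ be the largest one. Let $\ell$ be the size of the largest Jordan block for $\sigma$, and let $\Pi$ be the spectral projection onto the generalized eigenspace of $\sigma$. For $L\le r<2L$, define the real matrix
$$M_r=b\,(Q-\sigma I)^{\ell-1}\,\Pi\,B^r.$$

**Lemma 5.** *In this setting, suppose that $S$ is eventually non-negative.*

1. *We have $M_r\ne0$ and $QM_r=M_rQ=\sigma M_r$. If $\ell\ge2$, then $M_r^2=0$.*
2. *We have $M_r\ge0$. If $M_r[i,j]>0$, then $\sigma$ is a dominant root of the track $S(Ln+r)[i,j]$, with multiplicity $\ell$.*
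3. *If $\mathbf u\ge0$, $Q\mathbf u=\sigma\mathbf u$ and $u_i=0$, then $(S(Ln)\mathbf u)_i=(W(Ln)\mathbf u)_i=0$ for all $n\ge1$. The transposed statement holds for left eigenvectors.*

*Proof.* (1) The factors defining $M_r$ commute, and $B$ is invertible on the range of $\Pi$. The claims follow from $(Q-\sigma I)^{\ell-1}\Pi\ne0$ and $(Q-\sigma I)^\ell\Pi=0$.

(2) By the binomial expansion of $Q^n\Pi$, the coefficient of $n^{\ell-1}\sigma^n$ in $S(Ln+r)$ is $M_r/((\ell-1)!\,\sigma^{\ell-1})$. If $M_r[i,j]\ne0$, then $\sigma$ is the largest positive root of the corresponding track, and has multiplicity $\ell$. By Lemma 1, it is dominant and its leading coefficient is positive.

(3) We have $(Q^n\mathbf u)_i=0$, so $(S(Ln)\mathbf u)_i=(W(Ln)\mathbf u)_i$. For $n\ge1$ this is an ultimately non-negative LRS with no positive root. By Lemma 1 it is zero. ∎

*Proof of Theorem 6.* Let $S$ be eventually positive. By Lemma 1, $Q$ has a positive eigenvalue, so Lemma 5 applies.

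A non-zero column $\mathbf u$ of $M_r$ is a non-negative eigenvector of $Q$ for $\sigma$, and $S(Ln)\mathbf u>0$ for large $n$. Part (3) of Lemma 5 gives $\mathbf u>0$. Likewise, every non-zero row of $M_r$ is positive. Hence $M_r>0$, and part (1) gives $\ell=1$.

By part (2), $\sigma$ is a simple dominant root of every track. By Lemma 1, all dominant roots of every track are then simple. Algorithm 1 therefore decides $\mathsf{EP}$ on this class. ∎

*Remark.* The matrix $A$ in the proof of Theorem 2 is rotational. Thus $\mathsf{ENN}$ is Lagrange-hard on the class for which Theorem 6 decides $\mathsf{EP}$.

### 5.2 Two $4\times4$ matrices

We now prove the counterpart of Theorem 2.

**Theorem 7.** *For two rational $4\times4$ matrices with weights $w_1\ge w_2$:*

1. *$\mathsf{EP}$ is in PTIME;*
2. *$\mathsf{ENN}$ is in PTIME if $w_1<2|w_2|$;*
3. *for all weights, $\mathsf{ENN}$ is Turing reducible to ultimate non-negativity of rational LRS of order six.*

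The key is that an eventually non-negative sum with a wild track must have the block shape seen in Theorem 2.

**Proposition 2.** *Let $A,B\in\mathbb Q^{4\times4}$ and $a,b\in\mathbb Q\setminus\{0\}$. Suppose that $S(n)=aA^n+bB^n$ is eventually non-negative and has a wild track. Then, after exchanging the summands if necessary, $A$ is rotational and*
$$b\ge2|a|.$$
*Moreover, the dominant part of every wild track is a rational LRS of order six.*

*Proof.* Fix any wild track $t_n=S(Ln+r)[i_0,j_0]$, with a repeated non-real dominant root $\mu$. Put $\rho=|\mu|$, $P=A^L$ and $Q=B^L$.

*Step 1: locating the wild entry.* We may assume that $P$ has a non-trivial Jordan block for $\mu$. Its Jordan form then consists of two blocks of size two, for $\mu$ and $\bar\mu$. By (1), $A$ is rotational.

Let $\mathbf x$ and $\mathbf y$ be right and left eigenvectors of $P$ for $\mu$, with supports $X$ and $Y$. Neither is a multiple of a real vector, so $|X|,|Y|\ge2$. The coefficient of $n\mu^n$ in $P^nA^r$ is a multiple of $\mathbf x\mathbf y^{\mathsf T}$.

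By Lemma 1, $\rho$ is a repeated root of $t$, and hence a repeated eigenvalue of $Q$. This leaves no room in $Q$ for a repeated non-real eigenvalue. The term $n\mu^n$ of $t$ therefore comes from $P$, and $(i_0,j_0)\in X\times Y$.

*Step 2: supports of non-negative eigenvectors.* Apply Lemma 5 with $W(n)=aA^n$, and write $M=M_r$. Let $\mathbf u$ be a non-zero column of $M$, and suppose $u_i=0$. By Lemma 5(3), $(P^n\mathbf u)_i=0$ for all $n\ge1$.

The complex span of the vectors $P^n\mathbf u$ is non-zero, $P$-invariant and closed under conjugation. It therefore contains $\mathbf x$, so $x_i=0$. Together with the transposed argument, this shows:

> (∗) The support of every non-zero column of $M$ contains $X$, and the support of every non-zero row of $M$ contains $Y$.

Since $M\ne0$, all rows indexed by $X$ are non-zero. Hence $M[X,Y]>0$, and in particular $M[i_0,j_0]>0$. By Lemma 5(2), $\sigma$ is a dominant root of $t$ with multiplicity $\ell$. Thus $\sigma=\rho$ and $\ell\ge2$.

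*Step 3: the block shape.* We now have $M\ge0$ and $M^2=0$, so the diagonal of $M$ vanishes. As $M[X,Y]>0$, the sets $X$ and $Y$ are disjoint. They therefore partition $\{1,2,3,4\}$ into two pairs. The vectors $\mathbf x,\bar{\mathbf x}$ span the coordinate plane on $X$, so $P[Y,X]=0$.

A non-zero row of $M$ indexed by $Y$ would, by (∗), have a non-zero diagonal entry. Hence these rows vanish, and a non-zero column $\mathbf u$ has support exactly $X$. Similarly, a non-zero row $\mathbf v^{\mathsf T}$ has support exactly $Y$.

By Lemma 5(3), $S(Ln)\mathbf u$ vanishes on $Y$. Choose $N\ge1$ with $S(LN)\ge0$. Since $\mathbf u$ is positive on $X$, we obtain $S(LN)[Y,X]=0$, and so $Q^N[Y,X]=0$. Thus $P^N$ and $Q^N$ are block triangular with respect to the same partition.

*Step 4: a diagonal block.* Put
$$R=\rho^{-N}P^N[X,X],\qquad F=\rho^{-N}Q^N[X,X].$$
Then $aR^n+bF^n=\rho^{-Nn}S(LNn)[X,X]$ is eventually non-negative. The eigenvalues of $R$ are $e^{\pm\mathrm i\phi}$, and $\phi/\pi$ is irrational because $A$ is rotational.

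The matrix $F$ fixes the positive vector $\mathbf u_X$, the restriction of $\mathbf u$ to $X$. Its other eigenvalue $\eta$ is therefore real. If $\eta\ne0$, then $\rho^N\eta=\lambda^{LN}$ for a non-zero eigenvalue $\lambda$ of $B$. By (1), $\lambda^L$ is a positive eigenvalue of $Q$, so $\lambda^L\le\sigma=\rho$. Hence $0\le\eta\le1$.

Suppose that $\eta=1$. Then $F=I+D$ with $D^2=0$ and $D\mathbf u_X=0$. Since $R^n$ is bounded and $aR^n+bI+nbD$ is eventually non-negative, we have $bD\ge0$. Positivity of $\mathbf u_X$ forces $D=0$. The $(1,2)$ entry of $aR^n+bF^n$ is then $aR^n[1,2]$. This LRS is non-zero, because $R$ is not triangular, and it has no positive root. That contradicts Lemma 1.

So $\eta<1$, and for all large $n$,
$$0\le\operatorname{tr}(aR^n+bF^n)=2a\cos n\phi+b+b\eta^n.$$
Both $1$ and $-1$ are limit points of $\cos n\phi$. It follows that $b\ge2|a|$.

*Step 5: the dominant part.* Step 4 applies equally to the transposes of the $[Y,Y]$ blocks, with $\mathbf v_Y$ in place of $\mathbf u_X$. So $Q$ has the double eigenvalue $\rho$ and two eigenvalues of smaller modulus. The dominant roots of $t$ are therefore $\rho,\mu,\bar\mu$, each of multiplicity two.

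The number $\rho=|\det A|^{L/4}$ is rational. Also, $(x-\mu)(x-\bar\mu)$ is the square-free part of the characteristic polynomial of $P$, and so has rational coefficients. The set of dominant roots is thus closed under Galois conjugation, and the dominant part of $t$ is rational. ∎

*Proof of Theorem 7.* (1) An eventually positive instance with a wild track would contain a rotational matrix, by Proposition 2. This contradicts Theorem 6. So Algorithm 1 is correct.

(2) If an eventually non-negative instance has a wild track, Proposition 2 gives $b\ge2|a|$. This forces $b=w_1$ and $w_1\ge2|w_2|$. So Algorithm 1 is correct when $w_1<2|w_2|$.

(3) Decide the tame tracks by Lemma 4. By Proposition 2, we may reject if the dominant part of some wild track is not a rational LRS of order six. Otherwise, query the oracle on these dominant parts. By Fact 1, each has ultimately the same sign as its track. ∎

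### 5.3 Completing the classification

*Proof of Theorem 1.* Suppose first that $w_1<0$, so that all weights are negative. For $n\ge1$ we have $\operatorname{tr}S(n)=\sum_\lambda c_\lambda\lambda^n$, where $\lambda$ ranges over the non-zero eigenvalues of the $A_i$ and every $c_\lambda$ is negative. By Lemma 1, this trace is ultimately non-negative only if the sum is empty. Hence $S$ is eventually non-negative iff all $A_i$ are nilpotent, and it is never eventually positive.

If $m=1$ and $w_1>0$, the problems are eventual non-negativity and eventual positivity of one rational matrix. These are in PTIME [3,7].

Now let $m\ge2$ and $w_1>0$. Theorem 5 covers $k\le3$. Theorem 3 covers $k\ge5$, and also $k=4$ with $m\ge3$. Theorems 2 and 7 cover $k=4$ with $m=2$. ∎

## 6 Conclusion

For every weight vector, we have found the dimension, if there is one, at which eventual non-negativity and eventual positivity pass from polynomial time to Lagrange-hardness. The two problems differ in this classification only for a pair of $4\times4$ matrices. There, a wild entry forces a diagonal block in which one real eigenvalue must offset a conjugate pair in the trace. This is the source of the ratio two.

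Some questions remain. For $w_1\ge2|w_2|$, the $4\times4$ problem $\mathsf{ENN}$ lies between condition (2) and ultimate non-negativity at order six, and we have not shown it equivalent to either. We also do not know whether some fixed dimension, with an unbounded number of matrices, captures ultimate non-negativity of LRS of every order.
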